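# When Rounding the Clique Relaxation Is Throughput Optimal

Claude

*Autonomous unpublished manuscript*

***Abstract*—Paschalidis, Huang and Lai schedule a wireless network by solving the clique relaxation of a Maximum Weighted Independent Set (MWIS) problem and rounding the solution. On a perfect conflict graph the rounding matters only when several schedules tie. We ask whether such ties can cost throughput. We assume unit transmission rates and an exactly solved relaxation, and consider memoryless rules that see the relaxed solution, but not the weights, and return a maximal independent set of its support. We prove that such a rule is throughput optimal if and only if it finds an MWIS for every weight vector. A single failure makes the network unstable under some independent Poisson traffic below capacity. As a consequence, perfect, strongly perfect, perfectly orderable, comparability and bipartite graphs are each exactly the graphs that admit a throughput optimal rule of a natural type. With correlated arrivals, ties can cost all but an $O(1/D)$ fraction of capacity on perfect graphs of degree $D$. Finally, on perfectly orderable graphs of arbitrary size and degree, the optimal worst-case weight loss of rounding in $r$ rounds is $\Theta(1/r)$, given preprocessing, common randomness and unrestricted message sizes.**

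***Index Terms*—Wireless networks, scheduling, throughput optimality, rounding, strongly perfect graphs, perfect orders, distributed algorithms.**

## I. Introduction

Interfering links of a wireless network cannot transmit together. Serving a heaviest set of compatible links in every slot keeps the queues stable at all loads below capacity [2]. The algorithm of [1] looks for such a set in two phases. The first solves a linear relaxation, and the second, called estimation, rounds its solution. This paper is about the second phase.

Let $\mathscr G=(\mathscr V,\mathscr E)$ be the conflict graph, with $N$ nodes and maximum degree $D$. Its nodes are the links, and a schedule is an independent set. A scheduled link sends one packet per slot, so the queues evolve as

$$\mathbf Q^{(t)}=[\mathbf Q^{(t-1)}+\mathbf A^{(t)}-\mathbf X^{(t)}]_+ .$$

Here $\mathbf X^{(t)}$ is the incidence vector of the schedule, computed from the weights $\mathbf w=\mathbf Q^{(t-1)}$. The arrival vectors $\mathbf A^{(t)}$ are i.i.d. over time, with mean $\boldsymbol\lambda$ and finite second moments. As in [1], they may be correlated across links. The network is *stable* if, from every initial backlog,

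$$\limsup_{T\to\infty}\frac1T\sum_{t=1}^T E\|\mathbf Q^{(t)}\|_1<\infty .$$

Let $\mathscr P_I$ be the convex hull of the schedules. The *efficiency* of a policy is the supremum of the $\rho\in[0,1]$ for which it is stable under every arrival process with $\boldsymbol\lambda\in\rho\mathscr P_I$. A policy of efficiency one is *throughput optimal*.

Two optimality results are proved in [1]. On a perfect graph, the first phase finds an MWIS if the optimum is unique. On a bipartite graph, estimation guided by a two-coloring removes the uniqueness assumption. The weights left uncovered on perfect graphs form a set of measure zero, so one may expect them not to affect throughput. Queue lengths, however, are integers, and serving long queues drives them toward ties. This leads to our question: *for which conflict graphs and which estimation rules is the two-phase policy throughput optimal?*

We answer it for all memoryless rules that use the relaxed solution alone and return a maximal independent set of its support. Our main result is that no failure of such a rule is harmless. It yields the classification in Table I.

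**TABLE I. Existence of a throughput optimal rule.**

| Type of rule | Exists exactly when $\mathscr G$ is |
|---|---|
| Sees the whole relaxed solution | perfect |
| Sees only its support | strongly perfect |
| Scans by a fixed coloring | perfectly orderable |
| Scans by relaxed value, then by identifier | perfectly orderable, with no induced net or kite |
| Uses one round of messages | a comparability graph |
| Uses no messages | bipartite |

We also show that the loss can be nearly total, and we determine how much weight must be given up to round quickly on perfectly orderable graphs.

Sec. II reviews earlier work and Sec. III defines the rules. The main theorem is in Sec. IV and the classification in Sec. V. Sec. VI treats the number of rounds. Sec. VII concludes, and Sec. VIII contains the proofs.

**Notational Conventions:** Vectors are boldface and a prime denotes transpose. For $S\subseteq\mathscr V$ we write $\mathbf 1_S$ for the incidence vector, $\mathscr G[S]$ for the induced subgraph, and $x(S)=\sum_{i\in S}x_i$. The weight of an MWIS is $\alpha(\mathbf w)$.

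## II. Related Work

Sufficient conditions for approximations of the policy of [2] to remain stable are well known [3]. Our main theorem is a converse for rounding rules.

The closest earlier classification concerns the greedy policy, which solves no relaxation. Its throughput is governed by local pooling [4], [5], a property related to graph structure in [6]. The example in Theorem V.4(c) adapts the bad examples of that literature so that the relaxation stays tied.

Message passing for MWIS on bipartite graphs with a unique optimum is analyzed in [7]. On perfect graphs, ties are usually removed by solving further relaxations or by perturbing the weights at random, as [1] also suggests. Gong, Cifuentes and Toriello [8] round a single relaxation with the help of its dual solution, and prove optimality on generalized split, chordal and co-chordal graphs. These methods use more than one primal solution, and their analysis does not concern queues. The clique relaxation is not persistent on general graphs [9], so we do not use [1, Lemma V.1].

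Strongly perfect graphs are due to Berge and Duchet [10], and perfect orders to Chvátal [11]. The sufficiency parts of our classification combine their properties with complementary slackness. The necessity parts rest on our instability theorem, whose proof borrows the distance-to-a-ray Lyapunov function of heavy-traffic analysis [12].

Sec. VI combines Hoàng's weighted coloring argument [13] with Baker's deletion of breadth-first layers [14]. Partitioning has been used for scheduling when it leaves small components [15]. Here the components may remain arbitrarily large, and we bound the range of dependence instead. Local algorithms with preprocessing are studied in [16], which gives a logarithmic-time approximation scheme for unweighted independent sets in bounded-degree graphs.

## III. Background Material and Rounding Rules

The clique polytope is
$$\mathscr P_C=\{\mathbf x\ge\mathbf 0:\ x(K)\le1\text{ for every clique }K\}.$$
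A graph is perfect if and only if $\mathscr P_C=\mathscr P_I$ [17]. It is *strongly perfect* if every induced subgraph has an independent set that meets all maximal cliques of that subgraph.

Given a linear order on $\mathscr V$, an *obstruction* is an induced path $i,j,k,l$ with $i<j$ and $l<k$. An order without obstructions is *perfect*, and a graph with such an order is *perfectly orderable*. We call a proper coloring by integers perfect if ordering the nodes by color gives a perfect order. The order within a color class is irrelevant.

**Lemma III.1** (Chvátal [11]) *In a perfectly ordered graph, let $K$ be a nonempty clique and $S$ an independent set disjoint from $K$. If every $v\in K$ has a neighbor $s(v)\in S$ with $s(v)<v$, then some $s(v)$ is adjacent to all of $K$.*

To *scan* a set $U$ in some order is to visit its nodes in turn and select each one that has no selected neighbor. By Lemma III.1, a scan in a perfect order meets every maximal clique of $\mathscr G[U]$.

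A *comparability graph* joins the comparable pairs of a partial order. A graph is a comparability graph if it has an orientation in which $i\to j\to k$ implies that $i$ and $k$ are adjacent [18].

We turn to the first phase. For $\mathbf w\ge\mathbf 0$, fix $x_i=0$ wherever $w_i=0$, and let $F(\mathbf w)$ be the set of maximizers of $\mathbf w'\mathbf x$ over the remaining points of $\mathscr P_C$. The barrier method of [1] maximizes

$$\mathbf w'\mathbf x+\epsilon\sum_{i:\,w_i>0}\big(\log x_i+\log(1-x_i)\big)\tag{1}$$

over the same points and lets $\epsilon\to0$. As in [1, Sec. V], we assume that the limit is computed exactly. The next two lemmas are proved in Secs. VIII-A and VIII-B.

**Lemma III.2** *The maximizer of (1) has a limit $\mathbf x^*(\mathbf w)$. It is the unique maximizer over $F=F(\mathbf w)$ of*
$$B_F(\mathbf x)=\sum_{i:\ x_i\text{ not constant on }F}\big(\log x_i+\log(1-x_i)\big).$$
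*Its support is the union of the supports of the points of $F$.*

We call the vectors $\mathbf x^*(\mathbf w)$ *centers*. A *tight clique* of $\mathbf x$ is a clique $K$ contained in the support of $\mathbf x$ with $x(K)=1$. It is necessarily a maximal clique of the subgraph induced by the support.

**Lemma III.3** *Let $\mathbf x=\mathbf x^*(\mathbf w)$ have support $U$.*

*(a) The tight cliques cover $U$. An independent subset of $U$ that meets all of them has weight $\mathbf w'\mathbf x$, and hence is an MWIS.*

*(b) There is an integer vector $\mathbf u\ge\mathbf 0$ with support $U$ such that $\mathbf x^*(a\mathbf u+b\mathbf 1_K)=\mathbf x$ for all $a>0$, $b\ge0$ and tight cliques $K$.*

*(c) For every nonempty $W\subseteq\mathscr V$, each maximal clique of $\mathscr G[W]$ is tight for some center with support $W$.*

A *rule* assigns to each center a possibly random maximal independent set of the subgraph induced by its support. It may depend on $\mathscr G$ in any way. The associated policy applies the rule to $\mathbf x^*(\mathbf Q^{(t-1)})$ in slot $t$, with fresh randomness. We distinguish three kinds.

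- A *support rule* depends on the center only through its support.
- The *coloring rule* scans the support by increasing color. This is [1, Fig. 4], run to completion with a coloring fixed in advance.
- The *value rule* scans the support by decreasing $x_i$, breaking ties by increasing identifier. This is the estimation step of [1, Fig. 6], applied to the center and confined to its support.

## IV. Ties and Stability

We first recall a standard fact [2], [3]. Suppose that in every state $\mathbf q$ a policy serves expected weight at least $\gamma\alpha(\mathbf q)$, and let $\boldsymbol\lambda\in\rho\mathscr P_I$ with $\rho<\gamma$. The drift of $\|\mathbf Q\|_2^2$ is then at most

$$C-2(\gamma-\rho)\alpha(\mathbf q)\le C-2(\gamma-\rho)\|\mathbf q\|_1/N\tag{2}$$

for a constant $C$. The efficiency is therefore at least $\gamma$. Our main result gives the converse for $\gamma=1$. Its proof is in Sec. VIII-C.

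**Theorem IV.1** *For any conflict graph and any rule, the following are equivalent.*

*(i) The rule is throughput optimal.*

*(ii) For every center, its output meets every tight clique with probability one.*

*(iii) For every $\mathbf w\ge\mathbf 0$, its output is an MWIS with probability one.*

*If they fail, there are $\rho<1$ and independent Poisson arrivals with $\boldsymbol\lambda\in\rho\mathscr P_I$ under which the expected backlog grows linearly from the empty state.*

The idea is to load a missed clique $K$ almost to capacity. Its queues stay nearly equal for a constant fraction of the time. By Lemma III.3(b), the center cannot see their common height. However large that height is, a bounded batch of arrivals recreates the center on which the rule fails. So $K$ goes unserved at a rate that does not vanish as the load approaches capacity.

## V. Throughput Optimal Estimation

Theorem IV.1 reduces throughput optimality to a question about graphs. The proof of the following theorem is in Sec. VIII-D.

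**Theorem V.1**

*(a) A throughput optimal rule exists if and only if $\mathscr G$ is perfect.*

*(b) A throughput optimal support rule exists if and only if $\mathscr G$ is strongly perfect.*

*(c) The coloring rule is throughput optimal if and only if the coloring is perfect. Hence some coloring works if and only if $\mathscr G$ is perfectly orderable, and every coloring works if and only if $\mathscr G$ has no induced path on four nodes.*

A two-coloring is always perfect, so part (c) gives the exact range of validity of [1, Thm. V.5]. By [19], deciding whether some coloring works is NP-complete.

The value rule sees more than the support, yet it succeeds on fewer graphs. A *net* is a triangle with one pendant node attached to each corner. A *kite* consists of two triangles $\{a,a',b\}$ and $\{a,a',s\}$, with $b$ and $s$ nonadjacent, and a pendant node $s'$ attached to $b$. The next two results are proved in Sec. VIII-E.

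**Theorem V.2** *The value rule is throughput optimal if and only if the identifiers form a perfect order and $\mathscr G$ has no induced net or kite.*

Tree networks are the main example of perfect conflict graphs in [1]. A tree is a *caterpillar* if all its nodes are within distance one of some path.

**Corollary V.3** *Consider a tree network with one link per edge and node-exclusive interference. Some coloring rule is always throughput optimal. Identifiers that make the value rule throughput optimal exist if and only if the tree is a caterpillar.*

The loss exhibited by Theorem IV.1 may be small. With correlated arrivals it can be nearly total. Let $H^{(M)}$ be obtained from a graph $H$ by replacing each node with $M$ nonadjacent copies, and joining all copies of adjacent nodes. The *prism* consists of two triangles joined by a perfect matching. It is the complement of the six-cycle, so all the graphs obtained from it in this way are perfect [20]. The following is proved in Sec. VIII-F.

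**Theorem V.4**

*(a) If $H$ is the prism, every deterministic support rule on $H^{(M)}$ has efficiency at most $6/M=18/D$. This includes every coloring rule.*

*(b) If $H$ is the five-cycle, every deterministic rule on $H^{(M)}$ has efficiency at most $5/M$.*

*(c) Let $\mathscr G$ be $K_{M,M}$ minus a perfect matching, with $M\ge3$. Scanning the support by decreasing weight, as in [1, Fig. 2], has efficiency at most $2/M$.*

The procedure in (c) reads the weights, so it is not a rule in our sense. It shows that reading them does not by itself solve the problem. In (a) and (c), the policy serves an MWIS in every slot in which the MWIS is unique.

## VI. Estimation in Few Rounds

A procedure uses $r$ *rounds* if the decision of each node $i$ depends on $\mathbf x$ only through the entries within distance $r$ of $i$. The decision may also depend on $i$ and $\mathscr G$, which allows any preprocessing that is independent of the weights. Message sizes are not restricted. The proof of the first result is in Sec. VIII-G.

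**Theorem VI.1** *A deterministic throughput optimal rule with zero rounds exists if and only if $\mathscr G$ is bipartite. One with one round exists if and only if $\mathscr G$ is a comparability graph.*

For perfectly orderable graphs, no constant number of rounds suffices. We prove this in Sec. VIII-H.

**Theorem VI.2** *For every $r$ there is a perfectly orderable graph, with $4r+7$ nodes and degree four, on which no $r$-round rule is throughput optimal. Moreover, every $r$-round procedure that outputs an independent set, even with common randomness, has expected weight at most $\big(1-\frac1{4r+8}\big)\alpha(\mathbf w)$ on input $\mathbf x^*(\mathbf w)$ for some $\mathbf w\neq\mathbf 0$.*

The procedure in Fig. 1 matches this bound up to a constant factor.

---

1) Preprocessing: fix a perfect order and a root in each component. Let $d_i$ be the distance from node $i$ to its root.
2) Draw common, independent, uniform $s\in\{0,\dots,L-1\}$ and $\tau\in[0,1)$. Node $i$ is *awake* unless $d_i\equiv s \pmod L$.
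3) In the perfect order, each awake node $i$ takes as $J_i$ the leftmost subset of $[0,\infty)$ of length $x_i$ that avoids $J_j$ for all earlier awake neighbors $j$.
4) Schedule the awake nodes $i$ with $\tau\in J_i$.

**Fig. 1.** Estimation with sleeping layers.

---

Step 3 looks sequential. We show in Sec. VIII-I that its long chains of dependence pass through separators of small radius, and so must cross a sleeping layer.

**Theorem VI.3** *Let $\mathscr G$ be perfectly orderable, of any size and degree, and let $L\ge2$. For every $\mathbf x\in\mathscr P_C$, the procedure in Fig. 1 uses at most $2L+5$ rounds. It returns an independent set that contains each node $i$ with probability $(1-1/L)x_i$.*

Here the first phase need not be exact. If it always returns a feasible point with at least $1-\delta$ times the optimal value, then (2) gives efficiency at least $(1-\delta)(1-1/L)$.

## VII. Conclusions

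When the clique relaxation is solved exactly and rounded by a memoryless rule that does not see the weights, ties decide stability. Throughput optimality then coincides with optimality for every weight vector, and the information available to the rule determines a class of perfect graphs.

Two questions remain open. One is to extend Theorem VI.1 to each fixed $r\ge2$. The other is to classify estimation that has memory or reads the weights, including colorings recomputed from the heaviest node.

## VIII. Proofs

### A. Proof of Lemma III.2

Discard the nodes of weight zero. Let $\mathbf x^\epsilon$ maximize (1), and let $\mathbf x^\epsilon\to\bar{\mathbf x}$ along a sequence $\epsilon\to0$. The barrier is nonpositive, and it is finite on a dense subset of $\mathscr P_C$. Hence $\bar{\mathbf x}\in F$.

Take $\mathbf y$ in the relative interior of $F$, and put $\mathbf y^\epsilon=\mathbf x^\epsilon+\mathbf y-\bar{\mathbf x}$. A clique or box constraint that is tight on all of $F$ has the same slack at $\mathbf y^\epsilon$ as at $\mathbf x^\epsilon$. Every other constraint has positive slack at $\mathbf y$. So $\mathbf y^\epsilon$ is feasible for small $\epsilon$.

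Since $\mathbf w'\mathbf y^\epsilon=\mathbf w'\mathbf x^\epsilon$, the barrier at $\mathbf y^\epsilon$ is at most the barrier at $\mathbf x^\epsilon$. The coordinates that are constant on $F$ cancel, and in the limit $B_F(\mathbf y)\le B_F(\bar{\mathbf x})$.

The function $B_F$ is strictly concave and finite on the relative interior of $F$. Thus $\bar{\mathbf x}$ is its unique maximizer, and the limit exists. Finiteness of $B_F(\bar{\mathbf x})$ gives the statement about the support. ∎

### B. Proof of Lemma III.3

(a) Take an optimal dual solution and intersect each of its cliques with $U$. By complementary slackness we obtain $\theta_K\ge0$, indexed by the tight cliques, such that
$$w_i=\sum_{K\ni i}\theta_K\quad(i\in U),\qquad \sum_K\theta_K=\mathbf w'\mathbf x .$$
Since $w_i>0$ on $U$, the tight cliques cover $U$. Also, any $\mathbf y$ supported in $U$ with $y(K)=1$ for all tight $K$ satisfies $\mathbf w'\mathbf y=\mathbf w'\mathbf x\ge\alpha(\mathbf w)$.

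(b) Let $\mathbf u$ be the sum of the incidence vectors of the tight cliques. By (a), its support is $U$. The set $F'=F(a\mathbf u+b\mathbf 1_K)$ consists of the $\mathbf y\in\mathscr P_C$ supported in $U$ that sum to one on every tight clique of $\mathbf x$. By the proof of (a), $\mathbf x\in F'\subseteq F(\mathbf w)$. On $F'$, the functions $B_{F'}$ and $B_{F(\mathbf w)}$ differ by a finite constant. So $\mathbf x$ maximizes $B_{F'}$.

(c) Let $K$ be a maximal clique of $\mathscr G[W]$. Each $i\in W\setminus K$ has a non-neighbor $\kappa(i)\in K$. Average the incidence vectors of the pairs $\{i,\kappa(i)\}$ and of the singletons of $K$. This gives $\mathbf y\in\mathscr P_C$ with support $W$ and $y(K)=1$.

Increase the coordinates in $W$ one at a time until each lies in a tight clique. Let $\tilde{\mathbf w}$ be the sum of the incidence vectors of the resulting tight cliques. Then $\tilde{\mathbf w}$ has support $W$, the set $F(\tilde{\mathbf w})$ contains $\mathbf y$, and all its points sum to one on $K$. By Lemma III.2, $\mathbf x^*(\tilde{\mathbf w})$ is the required center. ∎

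### C. Proof of Theorem IV.1

Lemma III.3(a) shows that (ii) implies (iii), and (2) shows that (iii) implies (i). It remains to construct unstable Poisson traffic when (ii) fails.

Suppose the rule misses a tight clique $K$ of a center $\mathbf x$ with probability $p>0$. Let $U$ be the support of $\mathbf x$, let $k=|K|$, and let $O=U\setminus K$. The set $O$ is nonempty because the output is maximal. Each $i\in O$ has a non-neighbor $\kappa(i)\in K$. Let $\mathbf u$ be as in Lemma III.3(b).

For $0<\eta<1/2$, take independent Poisson arrivals with rates
$$\lambda_i=\frac{1-\eta}{k}\quad(i\in K),\qquad \lambda_i=\beta:=\frac1{(8k+2)|O|}\quad(i\in O),$$
and no other arrivals. Give each pair $\{i,\kappa(i)\}$ the time share $\beta$. Since $|O|\beta\le(1-\eta)/k$, singletons of $K$ complete this to a decomposition of $\boldsymbol\lambda$ with total share $1-\eta$. Hence $\boldsymbol\lambda\in(1-\eta)\mathscr P_I$.

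Start from empty queues. Call a slot *outer* if its schedule meets $O$, and *inner* otherwise.

*Step 1: inner slots.* Consider an inner slot with state $\mathbf q\ne\mathbf 0$ and center $\mathbf z$. The schedule is a single node $v\in K$. By maximality, $v$ is adjacent to every other node in the support of $\mathbf z$. Therefore
$$\mathbf z=z_v\mathbf 1_{\{v\}}+(1-z_v)\mathbf y$$
for some $\mathbf y\in\mathscr P_C$. As $z_v>0$ and $\mathbf z$ is optimal, $\{v\}$ is an MWIS. Comparing it with the singletons of $K$ and with the pairs $\{i,\kappa(i)\}$ gives

$$q_v=\max_{j\in K}q_j,\qquad q_i\le\max_{j\in K}q_j-\min_{j\in K}q_j\quad(i\in O).\tag{3}$$

*Step 2: the queues in $K$ are often nearly equal.* Let $\Pi$ restrict a vector to $K$ and subtract the mean of its entries on $K$. Put $Z=\|\Pi\mathbf q\|_2$ and $\boldsymbol\Delta=\Pi(\mathbf A-\mathbf X)$, and condition on the past and on the current schedule.

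The rates on $K$ are equal, so $E[\Pi\mathbf A]=\mathbf 0$ and $E\|\boldsymbol\Delta\|_2^2\le2$. The drift of $Z$ is thus always at most $2$. When $Z>0$, we also have
$$\|\Pi\mathbf q+\boldsymbol\Delta\|_2\le Z+\frac{(\Pi\mathbf q)'\boldsymbol\Delta}{Z}+\frac{\|\boldsymbol\Delta\|_2^2}{2Z}.$$
The entries of $\Pi\mathbf q$ sum to zero, so the largest is at least $Z/k$. By (3), in an inner slot with $Z\ge2k$ the drift is at most $-1/k+1/Z\le-1/(2k)$.

Call an inner slot *balanced* if $Z<2k$. Let $a_T$ and $g_T$ be the expected numbers of outer and balanced slots among the first $T$. Summing the drifts gives
$$0\le 2(a_T+g_T)-\frac{T-a_T-g_T}{2k},$$
so $a_T+g_T\ge T/(4k+1)$. Each outer slot removes a packet from $O$, so $a_T\le|O|\beta T=T/(8k+2)$. Consequently,

$$g_T\ge\frac{T}{8k+2}.\tag{4}$$

*Step 3: the failure recurs.* In a balanced slot, the queues in $K$ differ by at most $2Z<4k$. By (3), we can write $\mathbf q=m\mathbf 1_K+\mathbf r$, where $m\ge0$ is an integer and $\mathbf 0\le\mathbf r\le4k\mathbf u$. This also holds when $\mathbf q=\mathbf 0$.

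The vector $4k\mathbf u-\mathbf r+\mathbf X$ is nonnegative, integral and supported in $U$, and it ranges over a fixed finite set. All rates on $U$ lie in $[\beta,1]$. Hence $\mathbf A$ equals this vector with probability at least some $\sigma>0$ that does not depend on $\eta$ or $m$.

When it does, the next state is $4k\mathbf u+m\mathbf 1_K$, whose center is $\mathbf x$. In the next slot $K$ is then unserved with probability $p$.

Put $c=p\sigma/(8k+2)$. By (4), the expected number of slots among the first $T+1$ in which $K$ is unserved is at least $cT$. Any other slot removes one packet from $K$. Therefore
$$E\big[Q^{(T+1)}(K)\big]\ge(1-\eta)(T+1)-(T+1-cT)=(c-\eta)T-\eta .$$
Since $c$ does not depend on $\eta$, we may take $\eta=c/2$. ∎

### D. Proof of Theorem V.1

We use condition (ii) of Theorem IV.1. Note that an independent subset of the support that meets all tight cliques is maximal there, because these cliques cover the support.

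(a) If $\mathscr G$ is perfect, a center is a convex combination of independent subsets of its support. Each of them meets every tight clique, and the rule may return any one. Conversely, (ii) and Lemma III.3(a) show that the relaxation has value $\alpha(\mathbf w)$ for every $\mathbf w\ge\mathbf 0$. Both polytopes are closed downward in the nonnegative orthant, so $\mathscr P_C=\mathscr P_I$.

(b) By Lemma III.3(c), a support rule satisfies (ii) exactly when, for every $U$, its output on support $U$ meets all maximal cliques of $\mathscr G[U]$ with probability one.

(c) A perfect coloring has this property by Lemma III.1. If $i,j,k,l$ is an obstruction, the scan of these four nodes selects $i$ and $l$, and misses the maximal clique $\{j,k\}$. Finally, any induced path on four nodes is an obstruction for some coloring. ∎

### E. Proofs of Theorem V.2 and Corollary V.3

For an induced path $P$ with at least one edge, let $\mathbf w^P$ be the sum of the incidence vectors of its edges. The points of $F(\mathbf w^P)$ alternate between $t$ and $1-t$ along $P$. Lemma III.2 gives

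$$\mathbf x^*(\mathbf w^P)=\tfrac12\mathbf 1_P.\tag{5}$$

*Necessity.* If the identifiers have an obstruction $P$, the rule misses its middle edge on the center (5).

On an induced net or kite, take as weight vector the sum of the incidence vectors of its maximal cliques. All these cliques are then tight.

For the net, symmetry gives the values $1/3$ on the triangle and $2/3$ on the pendant nodes. The rule misses the triangle.

For the kite, the center has $x_b=x_s=t$, $x_{s'}=1-t$ and $x_a=x_{a'}=(1-t)/2$, where $t$ maximizes
$$3\log t+5\log(1-t)+2\log(1+t).$$
Thus $10t^2+3t=3$, and $1/3<t<1/2$. The rule selects $s'$ and then $s$, and misses $\{a,a',b\}$.

*Sufficiency.* Suppose the output $S$ misses a tight clique $K$. Every $v\in K$ has a neighbor $s(v)\in S$ that was scanned before $v$. No node of $S$ is adjacent to all of $K$, since $K$ is maximal in the support.

Choose a minimal $S'\subseteq S$ in which every node of $K$ has a neighbor. Each member of $S'$ has a neighbor in $K$ that no other member has. Three members would give a net, so $S'=\{s_1,s_2\}$. If $s_1$ had two non-neighbors in $K$, they would form a kite with $s_1$, $s_2$ and a node of $K$ nonadjacent to $s_2$. Hence the set
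$$K_0=\{v\in K:\ v\text{ is the only non-neighbor in }K\text{ of some }s\in S\}$$
is nonempty.

Let $v\in K_0$, with witness $s$. If $s(v)$ had two non-neighbors $a,a'\in K$, then $a,a',v,s,s(v)$ would induce a kite. So $s(v)$ has exactly one non-neighbor $\pi(v)$ in $K$, and $\pi(v)\in K_0$. Replacing $\pi(v)$ by $s(v)$ in $K$ gives a clique. Since $x(K)=1$ and $s(v)$ was scanned before $v$,
$$x_v\le x_{s(v)}\le x_{\pi(v)}.$$

Let $K_1$ be a cycle of the map $\pi:K_0\to K_0$. Along it these inequalities are equalities, so $s(v)$ has a smaller identifier than $v$ for every $v\in K_1$. By Lemma III.1, one of these $s(v)$ is adjacent to all of $K_1$. This contradicts $\pi(v)\in K_1$ and proves the theorem.

For the corollary, root the tree and order its links by depth. The earlier neighbors of any link form a clique. In an obstruction, the later of the two middle nodes has two nonadjacent earlier neighbors, so this order is perfect.

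The conflict graph has no kite, since two triangles sharing an edge come from links at a common device. It has an induced net exactly when the tree has three edge-disjoint paths of length two starting at one device. This happens exactly when the tree is not a caterpillar. ∎

### F. Proof of Theorem V.4

(a), (b) The graph $H$ has $h$ maximal independent sets, with $h=6$ for the prism and $h=5$ for the five-cycle. Each has two nodes and misses an edge that is a maximal clique.

A *transversal* $T$ consists of one copy of each node of $H$. At weight $\mathbf 1_T$ the support is $T$, so the rule returns the copy in $T$ of a maximal independent set of $H$. Some set $S$ occurs for at least a fraction $1/h$ of all transversals. By averaging, we can fix copies of the nodes outside $S$ so that at least $M^2/h$ pairs of copies of $S$ complete them to such a transversal. Call these pairs *good*. Let $K$ be the fixed copy of the maximal clique that $S$ misses.

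Consider the weights $\mathbf 1_T+n\mathbf 1_K$ with $n\ge0$. For the prism, every node lies in an MWIS, so the support is $T$ for all $n$. For the five-cycle, the weight is a positive combination of all five edges, so the center is $\frac12\mathbf 1_T$ for all $n$. In both cases the output does not depend on $n$.

Start from backlog $\mathbf 1_T$, where $T$ consists of the fixed copies and a good pair. In each slot, send one packet to each node of a uniformly random good pair. Independently, with probability $\beta>0$, send one packet to each node of $K$. By induction, the rule always serves the current good pair and the state keeps the form $\mathbf 1_T+n\mathbf 1_K$. The clique $K$ is never served.

Each copy of a node of $S$ has arrival rate at most $h/M$, and all these copies form an independent set. So $\boldsymbol\lambda\in(h/M+2\beta)\mathscr P_I$. Now let $\beta\to0$.

(c) Let $\{u_j,v_j\}$, $1\le j\le M$, be the deleted edges. Start from empty queues. In each slot, send one packet to $u_j$ and one to $v_j$ for a uniformly random $j$. Independently, with probability $\beta$, send one packet to every node.

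The maximal independent sets are the two sides and the $M$ pairs. In the state $n\mathbf 1_{\mathscr V}+\mathbf 1_{\{u_j,v_j\}}$, the two sides have equal weight and pair $j$ is the heaviest pair. So $u_j$ and $v_j$ both lie in the support. They are the two heaviest nodes, and exactly they are served.

After the first slot the state therefore keeps this form, and $n$ grows at rate $\beta$. Since $\boldsymbol\lambda\in(2/M+2\beta)\mathscr P_I$, letting $\beta\to0$ gives the claim. ∎

### G. Proof of Theorem VI.1

*Zero rounds.* Let $W$ be the set of nodes that transmit when their own value is $1/2$. Applying (5) to single edges shows that every edge has exactly one end in $W$.

Conversely, let $W$ be one side of a bipartition. Schedule $i$ if $x_i=1$, or if $i\in W$ and $x_i>0$. This set is independent and meets every tight clique.

*One round.* Orient an edge as $i\to j$ if $i$ transmits on the center $\frac12\mathbf 1_{\{i,j\}}$. On the center (5) of an induced path $i,j,k$, node $i$ sees the same values as for the edge $\{i,j\}$, and node $k$ the same as for $\{j,k\}$. The output is $\{j\}$ or $\{i,k\}$, so $i\to j$ if and only if $k\to j$. Hence there is no induced directed path $i\to j\to k$, and $\mathscr G$ is a comparability graph by [18].

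Conversely, schedule the minimal elements of the support in the partial order. This takes one round and meets every maximal chain of the support. ∎

### H. Proof of Theorem VI.2

Let $n=2r+3$. Take the integers $-n,\dots,n$ as nodes, adjacent when they differ by one or two. The natural order is perfect, since the earlier neighbors of each node form a clique.

Let $P$ be the path through the odd integers. Obtain $P'$ from it by replacing $-1,1$ with $-2,0,2$. Both paths are induced, and they have $n$ and $n+1$ edges respectively.

Under $\mathbf w^P$ or $\mathbf w^{P'}$, the weight of an independent set is the number of edges of the path that it meets. Since $n$ is odd, an MWIS for $P$ contains exactly one of the ends $\pm n$, while an MWIS for $P'$ contains both or neither.

By (5), the two centers differ only on $\{-2,\dots,2\}$, which is at distance $r+1$ from each end. For each value of the common randomness, the ends therefore make the same decisions on both inputs. So on at least one input the procedure loses at least one unit of weight.

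It follows that on one of the two inputs the expected loss is at least $1/2$, out of an optimum of at most $2r+4$. The statement about throughput follows from Theorem IV.1. ∎

### I. Proof of Theorem VI.3

*Probabilities.* We follow the argument of [13]. Each $J_i$ is a finite union of intervals $[a,b)$. For $t\ge0$, let $y_i(t)$ be the length of $J_i\cap[t,\infty)$, and let $U_t$ be the set of awake nodes with $y_i(t)>0$.

By Step 3 of Fig. 1, the set $\{i:t\in J_i\}$ is the result of scanning $U_t$ in the perfect order. It is independent, and by Lemma III.1 it meets every maximal clique of $\mathscr G[U_t]$. Hence the largest $\mathbf y(t)$-weight of a clique decreases at unit rate while it is positive. It starts at no more than one, so every $J_i$ lies in $[0,1)$. Each node is awake with probability $1-1/L$, which gives the stated probabilities.

*Rounds.* The set $J_i$ depends only on the nodes from which an increasing path of awake nodes leads to $i$. Let $p_0<\dots<p_m=i$ be a shortest such path from $p_0$. It is induced, since a chord would shorten it. It avoids the sleeping layers, so the depths of its nodes differ by at most $L-2$. We must show that $\operatorname{dist}(p_0,p_m)\le2L+5$ in $\mathscr G$.

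Fix $0<h<m$. Let $Y_h$ consist of $p_h$, its neighbors other than $p_{h-1}$ and $p_{h+1}$, and the common neighbors of $p_{h-1}$ and $p_{h+1}$. Every node of $Y_h$ is within distance two of $p_h$.

We claim that $Y_h$ separates $p_{h-1}$ from $p_{h+1}$ in $\mathscr G$. Otherwise, a shortest path between them that avoids $Y_h$ forms, together with $p_h$, a chordless cycle $v_0,v_1,v_2,\dots$ of length at least five with $v_0<v_1<v_2$. Any four consecutive nodes of this cycle induce a path. As there is no obstruction, $v_a<v_{a+1}$ implies $v_{a+2}<v_{a+3}$. The order then increases all the way around the cycle, which is impossible.

Let $R_0$ and $R_m$ be shortest paths from $p_0$ and $p_m$ to the root. Together with the subpaths $p_0,\dots,p_{h-1}$ and $p_{h+1},\dots,p_m$, they connect $p_{h-1}$ to $p_{h+1}$. The two subpaths avoid $Y_h$, so some $z\in Y_h$ lies on $R_0$ or $R_m$. If it lies on $R_0$, then
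$$\operatorname{dist}(p_0,z)=d_{p_0}-d_z\le d_{p_0}-d_{p_h}+2\le L,$$
and so $\operatorname{dist}(p_0,p_h)\le L+2$. The other case is symmetric.

Thus every node of the path is within distance $L+2$ of $p_0$ or of $p_m$. For $m\ge1$, some edge of the path therefore joins a node of the first kind to a node of the second. This gives $\operatorname{dist}(p_0,p_m)\le2L+5$. ∎

## References

[1] I. Ch. Paschalidis, F. Huang, and W. Lai, "A message-passing algorithm for wireless network scheduling," *IEEE/ACM Trans. Networking*, vol. 23, 2015.

[2] L. Tassiulas and A. Ephremides, "Stability properties of constrained queueing systems and scheduling policies for maximum throughput in multihop radio networks," *IEEE Trans. Automat. Contr.*, vol. 37, 1992.

[3] A. Eryilmaz, R. Srikant, and J. R. Perkins, "Stable scheduling policies for fading wireless channels," *IEEE/ACM Trans. Networking*, vol. 13, 2005.

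[4] A. Dimakis and J. Walrand, "Sufficient conditions for stability of longest-queue-first scheduling: Second-order properties using fluid limits," *Adv. Appl. Probab.*, vol. 38, 2006.

[5] C. Joo, X. Lin, and N. Shroff, "Understanding the capacity region of the greedy maximal scheduling algorithm in multihop wireless networks," *IEEE/ACM Trans. Networking*, vol. 17, 2009.

[6] B. Birand, M. Chudnovsky, B. Ries, P. Seymour, G. Zussman, and Y. Zwols, "Analyzing the performance of greedy maximal scheduling via local pooling and graph theory," *IEEE/ACM Trans. Networking*, vol. 20, 2012.

[7] S. Sanghavi, D. Shah, and A. Willsky, "Message passing for maximum weight independent set," *IEEE Trans. Inform. Theory*, vol. 55, 2009.

[8] R. Gong, D. Cifuentes, and A. Toriello, "Rounding the Lovász theta function with a value function approximation," arXiv:2504.07204.

[9] E. Rodríguez-Heck, K. Stickler, M. Walter, and S. Weltge, "Persistency of linear programming relaxations for the stable set problem," arXiv:1911.01478.

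[10] C. Berge and P. Duchet, "Strongly perfect graphs," *Ann. Discrete Math.*, vol. 21, 1984.

[11] V. Chvátal, "Perfectly ordered graphs," *Ann. Discrete Math.*, vol. 21, 1984.

[12] A. Eryilmaz and R. Srikant, "Asymptotically tight steady-state queue length bounds implied by drift conditions," *Queueing Systems*, vol. 72, 2012.

[13] C. T. Hoàng, "Efficient algorithms for minimum weighted colouring of some classes of perfect graphs," *Discrete Appl. Math.*, vol. 55, 1994.

[14] B. S. Baker, "Approximation algorithms for NP-complete problems on planar graphs," *J. ACM*, vol. 41, 1994.

[15] S. Sarkar and S. Ray, "Arbitrary throughput versus complexity tradeoffs in wireless networks using graph partitioning," *IEEE Trans. Automat. Contr.*, vol. 53, 2008.

[16] K.-T. Foerster, J. Hirvonen, S. Schmid, and J. Suomela, "On the power of preprocessing in decentralized network optimization," arXiv:1812.00854.

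[17] V. Chvátal, "On certain polytopes associated with graphs," *J. Combin. Theory Ser. B*, vol. 18, 1975.

[18] A. Ghouila-Houri, "Caractérisation des graphes non orientés dont on peut orienter les arêtes de manière à obtenir le graphe d'une relation d'ordre," *C. R. Acad. Sci. Paris*, vol. 254, 1962.

[19] M. Middendorf and F. Pfeiffer, "On the complexity of recognizing perfectly orderable graphs," *Discrete Math.*, vol. 80, 1990.

[20] L. Lovász, "Normal hypergraphs and the perfect graph conjecture," *Discrete Math.*, vol. 2, 1972.
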